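# On the Cost of Certifying a Linear Expert with Many Actions and Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence set linear classification, in which a learner must identify inputs whose labels are determined by its $N$ examples. Rajaraman et al. [1] introduced the problem to imitate linear experts under known transitions. For two actions and features uniform on the sphere in $\mathbb R^d$, they showed that the uncertified mass is $\widetilde\Theta(d^{3/2}/N)$ for large $N$, and they conjectured this rate in general. We show that changing only the number of actions breaks it. For $K\ge3$ actions and centered, jointly Gaussian features of dimension $d\ge 2K$, the minimax loss is

$$\Theta_K\Big(\frac{d^{K/2}}{N}\log^{K-3}\frac{eN}{d^{K/2}}\Big)\quad\text{for } N\ge d^{K/2},$$

and $\Theta_K(1)$ for smaller $N$. The conjectured rate thus holds for three actions and fails, in both $d$ and $N$, for four or more. The lower bound $\Omega_K(\min\{1,d^{K/2}/N\})$ persists when the certificate may be wrong with probability $1/4$. Finally, we give an imitation problem on which the linear MIMIC-MD algorithm of [1], run with any valid confidence sets, has suboptimality $\Omega_K(H^{3/2}d^{K/4}(\log N)^{(K-3)/2}/N)$ for horizon $H\ge2$ and all large $N$.

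## 1 Introduction

In Imitation Learning (IL), a learner tries to match the value of an expert from $N$ demonstrations, without seeing rewards. If the learner knows the transitions, it can simulate the expert for as long as it is sure of the expert's action. In tabular MDPs, the MIMIC-MD algorithm uses this idea to reduce the dependence on the horizon from $H^2$ to $H^{3/2}$ [2].

In a continuous state space, the demonstrations cover a set of measure zero. Rajaraman et al. [1] therefore asked on how much of the space the action of a linear expert can be deduced from the data.

**Notation.** We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$ and $|\cdot|$ for the Euclidean norm. The symbols $\lesssim_K$, $\gtrsim_K$ and $\asymp_K$ hide positive factors that depend only on the number of actions $K$. Actions are also called labels.

**Definition 1** (Gaussian instance). *The input is $x\sim\gamma_n$, and label $y\in[K]$ has features $\phi(x,y)=A_yx$ for known matrices $A_y\in\mathbb R^{d\times n}$. A parameter $\theta\in\mathbb R^d$ defines the classifier $h_\theta(x)=\arg\max_y\langle\theta,\phi(x,y)\rangle$. It is* admissible *if the vectors $A_y^\top\theta$ are distinct, so that ties have probability zero.*

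This covers all centered, jointly Gaussian features. Labels depend only on $x/|x|$, so the input may equally be taken uniform on the sphere. The case analyzed in [1, Theorem 7] is $K=2$ with $A_1=-A_2=I/2$.

**Definition 2** (Confidence set linear classification [1]). *The learner receives a dataset $D$ of $N$ independent inputs labelled by an unknown admissible $\theta^*$. It returns a classifier $\widehat h$ and a set $\mathcal X$. For every target and dataset, $\widehat h$ must agree with the target on $\mathcal X$. The loss is $\mathbb E[1-\gamma_n(\mathcal X)]$.*

Let $\mathfrak R(N,d,K)$ be the minimax loss over Gaussian instances. It is conjectured in [1] that the binary rate $d^{3/2}/N$ is the general one, which would give their IL algorithm suboptimality $O(H^{3/2}d^{5/4}/N)$.

Some distributional assumption is needed, since certification can be impossible under arbitrary distributions [6]. We keep the input distribution and the linear features of [1], and ask what happens when the expert has more than two actions.

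**Informal Theorem 1** (Formal version: Theorems 1 and 2). *For $K\ge3$, $d\ge2K$ and $N\ge d^{K/2}$,*

$$\mathfrak R(N,d,K)\asymp_K\frac{d^{K/2}}N\log^{K-3}\frac{eN}{d^{K/2}}.$$

*For $N\le d^{K/2}$, the minimax loss is $\asymp_K1$.*

Each action after the third costs a factor $\sqrt d$ and a logarithm. By comparison, the labels can be *predicted* with expected error $O(d/N)$ for every $K$. The gap is not caused by the demand for absolute certainty.

**Informal Theorem 2** (Formal version: Theorem 3). *For $K\ge3$ and $d\ge2K$, a learner whose output need only be correct with probability $3/4$ still has worst-case loss $\gtrsim_K\min\{1,d^{K/2}/N\}$ over Gaussian instances.*

A lower bound for a subroutine need not harm the algorithm that calls it. Here it does.

**Informal Theorem 3** (Formal version: Theorem 4). *For $K\ge3$, $d\ge2K$ and $H\ge2$, there is an IL instance with a linear expert and linear rewards in dimension $d+1$ on which the linear MIMIC-MD algorithm of [1] has expected suboptimality*

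$$\gtrsim_K H\sqrt{\min\{1,H\,\mathfrak R(N,d,K)\}/N}.$$

This last result concerns that algorithm only. It is not a minimax lower bound for IL.

### 1.1 Related Work

**Imitation learning.** MIMIC-MD was introduced in [2] and extended to linear experts in [1]. Swamy et al. [3] analyze a related method under margin conditions. Foster et al. [4] study horizon dependence for general policy classes.

**Certification.** Definition 2 is also known as reliable and probably useful learning [5] and as perfect selective classification [6]. Halfspaces with an offset are exponentially hard in the dimension, even under Gaussian inputs or the uniform distribution on a ball [7, 8]. Those examples use a constant feature, which Definition 1 excludes. Homogeneous binary classifiers have small disagreement regions under isotropic log-concave inputs [9]. We know of no earlier matching bounds for centered Gaussian features and more than two labels.

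**Random polytopes.** The binary problem of [1] amounts to counting the vertices of a random polytope in a half-sphere [10, 11]. Letting $N\to\infty$ and then $d\to\infty$, Kabluchko [12] obtains the count $\sqrt{2\pi/3}\,d^{3/2}$. He also obtains order $d^{1+\alpha/2}$ for Poisson polyhedra with power-law parameter $\alpha$. Besau et al. [13] show that a random polytope in a right-angled spherical wedge has order $\log N$ facets in fixed dimension. These are the closest precedents for our power of $d$ and our logarithm. Our bounds are uniform in $d$ and $N$, and the upper bound holds for every target.

**Techniques.** Our lower bound borrows from discrepancy theory the combination of Šidák's inequality with the projection of a Gaussian vector onto a polyhedron [17]. Our upper bound follows the depth and Macbeath-region approach of Bárány and Larman [14]. Lemma 2 is a conical form of a result of [15], proved by the sampling argument of [16].

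## 2 A lower bound from one unused action

Let $\Theta(D)$ be the open set of admissible parameters under which every observed label is the unique maximizer. Call $x$ *certain* if all $\theta\in\Theta(D)$ have the same unique maximizer at $x$. Let $\mathcal U(D)$ be the set of remaining inputs.

The certain inputs form a valid confidence set. Up to the null set of ties of the target, they contain every other valid confidence set. Therefore

$$\mathfrak R(N,d,K)=\sup_{n,\,(A_y),\,\theta^*}\mathbb E\,\gamma_n(\mathcal U(D)).$$

Throughout, $m=\max\{1,K-2\}$. Let $\psi_m$ be the distribution function of a product of $m$ independent uniform variables on $[0,1]$:

$$\psi_m(u)=u\sum_{i=0}^{m-1}\frac{\log^i(1/u)}{i!}\quad(0<u\le1),\qquad\psi_m(u)=1\quad(u\ge1).$$

For $u\le1$, we have $\psi_m(u)\asymp_K u\log^{m-1}(e/u)$.

**Definition 3** (The hard instance). *Let $K\ge3$, $d\ge2K$ and $q=d-K$. Write $x=(s,z)\in\mathbb R^{K-1}\times\mathbb R^q$, and set*

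$$\phi(x,j)=(s_j,0)\quad(j<K),\qquad\phi(x,K)=(0,x).$$

*The target $\theta^*=(1,\frac1{K-1}\mathbf 1,0)$ gives action $j<K$ the score $s_j$, and gives action $K$ the average of these scores.*

The expert almost surely never plays action $K$.

**Theorem 1.** *On the hard instance, the following hold for every $N\ge1$.*

*(i) $\mathbb E\,\gamma_n(\mathcal U(D))\gtrsim_K\psi_m(d^{K/2}/N)$.*

*(ii) There is a universal $c>0$ such that $\mathbb E\,\gamma_n(\mathcal U(D))\ge1/48$ whenever*

$$N\le d\Big(\frac{cd}{K\log K}\Big)^{(K-2)/2}.$$

Part (ii) allows $K$ to grow. If $K$ is a small multiple of $d/\log d$, then loss below $1/48$ requires $\exp(\Omega(d/\log d))$ examples.

The intuition is as follows. The inputs where the $K-1$ used actions are within $\tau$ of a tie have mass about $\tau^m$. If $N\tau^m$ is a small multiple of $d$, the data cannot prevent the score of action $K$ from being tilted by $\tau$ in many directions of $z$. A tilt aligned with a test input raises that score by about $\tau\sqrt d$. The uncertain mass is therefore about $(\tau\sqrt d)^m=d^{K/2}/N$. Allowing the $m$ score gaps to have different sizes produces the logarithms.

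**Remark 1** (Exactly uniform features). The bounds persist, up to a factor $2$ and in dimension $2d-1$, when every action's feature vector is uniform on the sphere.

To see this, put $B_y=\begin{pmatrix}0&A_y\\-A_y^\top&0\end{pmatrix}$. Use the features $e^{\eta B_y}\tilde x$, with $\tilde x=(x_0,x)$ uniform on the sphere. Each $e^{\eta B_y}$ is orthogonal. The parameter $(\theta,0)$ has scores $\langle\theta,x_0\rangle+\eta\langle\theta,A_yx\rangle+O(\eta^2)$. Membership in $\mathcal U(D)$ is almost surely witnessed by finitely many strict inequalities, and these survive for small $\eta$. Fatou's lemma gives the claim, with $\eta$ depending on $N$, $d$ and $K$.

## 3 A matching upper bound

**Theorem 2.** *For every $K\ge2$, every Gaussian instance, every admissible target and every $N\ge1$,*

$$\mathbb E\,\gamma_n(\mathcal U(D))\lesssim_K\psi_m\big(d^{1+m/2}/N\big).$$

For $K\ge3$ we have $1+m/2=K/2$, so this matches Theorem 1. For $K=2$ it gives $O(d^{3/2}/N)$ at every sample size. No conditioning assumption is made on the features or the target.

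The main difficulty is that a decision region can have $K-1$ facets, whereas the regions in the hard instance have $K-2$. A bound based only on the conical hull of each class would lose another factor $\sqrt d$ and another logarithm.

We avoid this loss by comparing labels in pairs. Let $\Omega_j$ be the region where $j$ is the unique target label. Examples in $\Omega_j$ and reflected examples from $\Omega_y$ both constrain the comparison of $j$ with $y$. When the target's score differences have full rank, every point of $\Omega_j$ lies on a whole line that is contained in $\Omega_j\cup(-\Omega_y)$ except for one point. Integrating along these lines recovers the lost dimension (Lemma 3).

**Remark 2.** The usual multiclass model has one free weight vector in $\mathbb R^n$ per label. It is a Gaussian instance of dimension $nK$, and it contains all classifiers of the hard instance with $d=n+1$. For $K\ge3$ and $n\ge2K$, its minimax loss is therefore $\asymp_K\psi_{K-2}(n^{K/2}/N)$.

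## 4 Confidence sets that may fail

We consider two relaxations of Definition 2, and allow the learner to randomize.

- A learner is *pointwise reliable* if, for every admissible target and every fixed $x$ that is not a tie, the probability that $x\in\mathcal X$ and $\widehat h(x)$ is wrong is at most $1/4$.
- A learner is *uniformly reliable* if, for every admissible target, $\widehat h$ is correct on all of $\mathcal X$ with probability at least $3/4$.

The second property implies the first.

**Theorem 3.** *Consider the features of Definition 3 and any $N\ge1$.*

*(i) Every pointwise reliable learner has loss $\gtrsim_K\psi_m(d^{K/2-1}/N)$ under $\theta^*$.*

*(ii) Every uniformly reliable learner has loss $\gtrsim_K\min\{1,d^{K/2}/N\}$ under some admissible target.*

## 5 Consequences for imitation under known transitions

We recall [1, Algorithm 1]. Features satisfy $\|\phi_t\|_1\le1$, and rewards have the form $\langle\omega_t,\phi_t\rangle$ with $\|\omega_t\|_\infty\le1$. Let $J(\pi)$ be the value of a possibly randomized policy $\pi$, and let $\mu_t(\pi)$ be its mean feature vector at time $t$.

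The algorithm splits the demonstrations into halves $D_0$ and $D_1$. It computes a confidence set $\mathcal X_t$ from the time-$t$ examples of $D_0$. Let $\mathcal E$ be the event that a trajectory lies in $\mathcal X_t$ at every time $t$. The algorithm forms

$$\widehat\mu_t=\mathbb E_{\pi^*}[\phi_t\mathbf 1_{\mathcal E}]+\frac2N\sum_{\text{trajectories in }D_1}\phi_t\mathbf 1_{\mathcal E^c}.$$

Its minimax step then returns a policy $\widehat\pi$ minimizing $\sum_t\|\widehat\mu_t-\mu_t(\pi)\|_1$.

**Theorem 4.** *Let $K\ge3$, $d\ge2K$ and $H\ge2$. There is an IL instance with $K$ actions, Gaussian states, features of dimension $d+1$, linear rewards in $[0,1]$ and an optimal linear expert, with the following property. For every even $N$, every confidence set subroutine satisfying Definition 2, and every minimizer $\widehat\pi$,*

$$\mathbb E[J(\pi^*)-J(\widehat\pi)]\gtrsim_K H\sqrt{\frac{\min\{1,H\psi_m(d^{K/2}/N)\}}N}.$$

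The features are a rescaling of Definition 3 and induce the same classifiers. By Theorem 2 and [1, Theorem 6 and eq. (60)], the bound is tight on this instance to within a factor $O_K(\sqrt d)$.

For large $N$, the bound has order $H^{3/2}d^{K/4}(\log N)^{(K-3)/2}/N$. The algorithm therefore misses the rate $H^{3/2}d^{5/4}/N$ for every $K\ge4$, and misses it by a power of $d$ for $K\ge6$.

**Remark 3.** On the same instance, behavior cloning has expected suboptimality at most $dH/(N+1)$. At each time, take the minimum-norm parameter that fits the data with unit margin. It is determined by at most $d$ examples, so the leave-one-out argument of Lemma 2 bounds its expected error by $d/(N+1)$. States in this instance do not depend on actions, so errors do not compound.

## 6 Conclusion

For centered Gaussian features with $K\ge3$ and $d\ge2K$, we determined the minimax loss of confidence set linear classification up to factors depending on $K$. The rate $d^{3/2}/N$ extends to three actions and no further. One action that the expert never plays is enough to force the worst case, and the cost carries over to linear MIMIC-MD. The optimal dependence of the constants on $K$ remains open, as does the exact rate for the relaxed learners of Section 4.

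## Appendix A

We use the following facts. Here $z\sim\gamma_q$, and $G$ is a standard normal variable.

- **(F1)** The function $\psi_m$ is concave, because its density is nonincreasing. Hence $\psi_m(\lambda u)\le\max\{1,\lambda\}\psi_m(u)$. Also $\min\{1,u\}=\psi_1(u)\le\psi_2(u)\le\cdots$.
- **(F2)** (Šidák [18].) For vectors $a_i$ and numbers $b_i\ge0$, $\Pr(\forall i:|\langle a_i,z\rangle|\le b_i)\ge\prod_i\Pr(|\langle a_i,z\rangle|\le b_i)$.
- **(F3)** (Maurey [19].) For a Borel set $P$ of positive measure, $\mathbb E\exp(\operatorname{dist}(z,P)^2/4)\le1/\gamma_q(P)$. By Jensen's inequality, $\mathbb E\operatorname{dist}(z,P)^2\le4\log(1/\gamma_q(P))$.
- **(F4)** We have $\mathbb E|z|^m\le(q+m)^{m/2}$. By the Paley–Zygmund inequality, $\Pr(|z|^2>q/2)\ge1/12$.

### A.1 Proof of Theorem 1

For $j<K$, define the gap vector

$$g^j(s)=(s_j-s_k)_{k<K,\,k\ne j}\in\mathbb R^m.$$

Then $\Omega_j=\{g^j>0\}$. The gap vector is Gaussian with covariance $I+\mathbf 1\mathbf 1^\top$. Its density is at most $1$ everywhere and is $\gtrsim_K1$ on $[0,1]^m$.

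If $j$ is the unique largest coordinate of $s$, let $\Gamma(s)$ be the product of the entries of $g^j(s)$. Put $\mathcal B(u)=\{(s,z):\Gamma(s)\le u\}$. The lower bound on the density gives

$$\gamma_n(\mathcal B(u))\gtrsim_K\psi_m(u).\tag{1}$$

For a linear functional $\ell$, let $\theta[j,\ell]$ be the parameter under which each action $k<K$ keeps its score $s_k$, while action $K$ has score $s_j+\ell(x)$. If $\ell\ne0$, then $\theta[j,\delta\ell]$ is admissible for all small $\delta>0$.

**Lemma 1.** *There is a universal $c_0>0$ with the following property. Let $u_N=\frac dN(c_0d/K)^{m/2}$. For every fixed $s$ with a unique largest coordinate and $\Gamma(s)\le u_N$,*

$$\Pr_{D,z}\big((s,z)\in\mathcal U(D)\big)\ge1/24.$$

*Proof.* Let $j$ be the largest coordinate of $s$. Let $x^{(i)}=(s^{(i)},z^{(i)})$, $i\in I$, be the examples with label $j$.

*A sufficient condition.* Suppose that a linear $\ell$ satisfies $\ell(s,z)>0$ and $\ell(x^{(i)})<0$ for all $i\in I$. Then $\theta[j,\delta\ell]$ labels these examples correctly. At every other example, the winning score strictly exceeds the score of $j$, so these too are labelled correctly for small $\delta$. But $\theta[j,\delta\ell]$ assigns label $K$ to $(s,z)$. Thus $(s,z)\in\mathcal U(D)$.

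*Constructing $\ell$.* Define the linear functional

$$T(s')=\sum_{k<K,\,k\ne j}\frac{s'_j-s'_k}{s_j-s_k}.$$

It satisfies $T(s)=m$ and is positive on $\Omega_j$. In gap coordinates, the set $\{g^j>0,\ T\le\tau\}$ is a simplex of volume $\Gamma(s)\tau^m/m!$. So for a standard Gaussian $s'$ and every $f\ge0$,

$$\mathbb E\big[\mathbf 1\{g^j(s')>0\}f(T(s'))\big]\le\Gamma(s)\int_0^\infty f(\tau)\frac{\tau^{m-1}}{(m-1)!}\,d\tau.\tag{2}$$

Put $\kappa=q/(16m)$ and

$$P=\{v\in\mathbb R^q:|\langle v,z^{(i)}\rangle|\le\kappa T(s^{(i)})\text{ for all }i\in I\}.$$

Let $v$ be the point of $P$ nearest to $z$, and set

$$\ell(s',z')=\langle v,z'\rangle-2\kappa T(s').$$

Then $\ell(x^{(i)})<0$ for $i\in I$. If $|z|^2>q/2$ and $\operatorname{dist}(z,P)^2\le q/4$, then

$$\ell(s,z)\ge\tfrac12\big(|z|^2-|z-v|^2\big)-q/8>0.$$

By (F4), it remains to show that $\Pr(\operatorname{dist}(z,P)^2>q/4)\le1/24$.

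*The measure of $P$.* Let $\varphi(u)=-\log\Pr(|G|\le u)$. By (F2),

$$\log\frac1{\gamma_q(P)}\le\sum_{i\in I}\varphi\Big(\frac{\kappa T(s^{(i)})}{|z^{(i)}|}\Big).$$

The two components of each example are independent, so (2) gives

$$\mathbb E\log\frac1{\gamma_q(P)}\le N\,\Gamma(s)\,\kappa^{-m}\,\mathbb E|z|^m\int_0^\infty\varphi(u)\frac{u^{m-1}}{(m-1)!}\,du.$$

We have $\varphi(u)\le\log(3/u)$ for $u\le1$, and $\varphi(u)\le2\Pr(|G|>u)$ for $u\ge1$. The integral is therefore at most

$$\frac{3m+2\mathbb E|G|^m}{m!}\le(C/m)^{m/2}$$

for a universal $C$. Moreover, $\kappa\ge d/(32m)$ and $\mathbb E|z|^m\le d^{m/2}$. Hence, for a universal $C_1$,

$$\mathbb E\log\frac1{\gamma_q(P)}\le N\,\Gamma(s)(C_1K/d)^{m/2}\le d\,(c_0C_1)^{m/2}.$$

The set $P$ is independent of $z$. By (F3), Markov's inequality and $q\ge d/2$,

$$\Pr(\operatorname{dist}(z,P)^2>q/4)\le32(c_0C_1)^{m/2}.$$

For a small universal $c_0$, this is at most $1/24$ for all $m\ge1$. ∎

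Lemma 1 gives

$$\mathbb E\,\gamma_n\big(\mathcal U(D)\cap\mathcal B(u_N)\big)\ge\gamma_n(\mathcal B(u_N))/24.\tag{3}$$

Part (i) follows from (1), (3) and (F1).

For part (ii), note that $\Gamma(s)\le(\max_ks_k-\min_ks_k)^m$ and $\mathbb E[\max_ks_k-\min_ks_k]\le\sqrt{8\log K}$. By Markov's inequality, $\gamma_n(\mathcal B(u_N))\ge1/2$ whenever $u_N\ge(32\log K)^{m/2}$. This is the stated condition with $c=c_0/32$. ∎

### A.2 Proof of Theorem 2

Projecting $x$ onto the span of the rows of all the $A_y$, we may assume that $n\le Kd$.

**Lemma 2.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. in $\mathbb R^n$, and fix $x$. Suppose that $\Pr(\ell(\xi_1)>0)\ge\alpha$ for every linear $\ell$ with $\ell(x)>0$. Then*

$$\Pr\big(x\notin\operatorname{cone}(\xi_1,\dots,\xi_N)\big)\le2\cdot2^{-N\alpha/(2n)}.$$

*Proof.* We may assume $x\neq0$ and $\alpha>0$. For a finite index set $I$, put

$$F_I=\{v:\langle v,x\rangle\ge1,\ \langle v,\xi_i\rangle\le0\text{ for }i\in I\}.$$

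By Farkas' lemma, $F_I$ is nonempty exactly when $x\notin\operatorname{cone}(\xi_i:i\in I)$. In that case, let $v_I$ be its point of minimum norm.

Take $I=[M+1]$. Call $i$ *pivotal* if $F_{I\setminus i}\ne\emptyset$ and $\langle v_{I\setminus i},\xi_i\rangle>0$. There are at most $n$ pivotal indices:

- If $F_I$ is empty, Carathéodory's theorem gives $I_0\subseteq I$ with $|I_0|\le n$ and $F_{I_0}$ empty.
- Otherwise, the KKT conditions and Carathéodory's theorem give $I_0\subseteq I$ with $|I_0|\le n$ and $v_{I_0}=v_I$.

In both cases no index outside $I_0$ is pivotal. By independence and exchangeability,

$$\alpha\Pr(F_{[M]}\ne\emptyset)\le\Pr(M+1\text{ is pivotal})\le\frac n{M+1}.$$

With $M=\lfloor2n/\alpha\rfloor$, this gives $\Pr(F_{[M]}\ne\emptyset)\le1/2$. Apply this bound to $\lfloor N/M\rfloor$ disjoint blocks of the sample. ∎

Let $w_k=A_k^\top\theta^*$. Fix labels $j\ne y$ with $\Omega_j$ nonempty, and put $W=\Omega_j\cup(-\Omega_y)$. For $x\in\Omega_j$, define the depth

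$$\alpha_{jy}(x)=\inf\{\gamma_n(W\cap\{\ell>0\}):\ell\text{ linear},\ \ell(x)>0\}.$$

Let $E$ be the span of the differences $w_k-w_{k'}$, and let $r=\dim E\le K-1$. In this subsection, we write $x=(s,z)\in E\times E^\perp$ and identify $E$ isometrically with $\mathbb R^r$. Membership in $\Omega_j$ and in $W$ depends only on $s$. Let $\Omega_j^0$ and $W^0$ be the corresponding subsets of $\mathbb R^r$, and let $\mathbb B_\lambda$ be the closed ball of radius $\lambda$ about the origin.

**Lemma 3.** *Suppose that $K\ge3$ and $r=K-1$. For every closed affine halfspace $\mathcal H\subset\mathbb R^r$ and every $0<\lambda\le2$,*

$$\operatorname{vol}(W^0\cap\mathcal H\cap\mathbb B_3)\ge\frac{2^{-m-2}}\lambda\operatorname{vol}(\Omega_j^0\cap\mathcal H\cap\mathbb B_\lambda).$$

*Proof.* The gaps $g_k=\langle w_j-w_k,s\rangle$, $k\ne j$, are linear coordinates on $\mathbb R^r$. Write them as $(g_y,g')$ with $g'\in\mathbb R^m$. Then $\Omega_j^0=\{g_y>0,\ g'>0\}$.

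If $g_y>0$ and $g'<0$, then $y$ has the strictly smallest score at $s$, and hence the strictly largest score at $-s$. Therefore

$$W^0\supseteq\{g_y>0,\ g'>0\}\cup\{g_y>0,\ g'<0\}.$$

Parametrize the right side by $g'=R\omega$, where $R\ne0$, $\omega>0$ and $\sum_k\omega_k=1$. Lebesgue measure becomes a constant times $|R|^{m-1}\,dR\,d\omega\,dg_y$. For fixed $(g_y,\omega)$, the variable $R$ traces a line, all of which lies in $W^0$ except possibly the point $R=0$. It suffices to prove the inequality on each such line.

Let $\rho$ be signed Euclidean arclength from the point $R=0$, oriented like $R$. The measure on the line is proportional to $|\rho|^{m-1}d\rho$. The line meets $\Omega_j^0\cap\mathcal H\cap\mathbb B_\lambda$ in an interval of length at most $2\lambda$ inside $\{\rho>0\}$. Suppose that this interval is nonempty, with supremum $\rho_0$. Its measure is at most $2\lambda\rho_0^{m-1}$.

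The point $\rho_0$ lies in $\mathcal H\cap\mathbb B_2$. Since $\mathcal H$ is a halfspace, one of the intervals $[\rho_0-1,\rho_0]$ and $[\rho_0,\rho_0+1]$ lies in $\mathcal H\cap\mathbb B_3$.

In either interval, the points with $|\rho|\ge\rho_0/2$ have total length at least $1/4$. Indeed, if $\rho_0\ge1/2$, all points within $1/4$ of $\rho_0$ qualify. Otherwise the excluded points have length less than $1/2$. The interval therefore has measure at least $2^{-m-1}\rho_0^{m-1}$, as required. ∎

**Lemma 4.** *For every $\epsilon>0$,*

$$\gamma_n\{x\in\Omega_j:\alpha_{jy}(x)\le\epsilon\}\lesssim_K\psi_m(n^{m/2}\epsilon).$$

*Proof.* For $p\in\Omega_j^0$, put

$$\beta(p)=\inf_{a\in\mathbb R^r}\gamma_r\big(W^0\cap\{s':\langle a,s'-p\rangle\ge0\}\big).$$

*Step 1: removing $z$.* We claim that, for every $\zeta>|z|$,

$$\alpha_{jy}(s,z)\ge\Pr(G\ge1)\,\beta(s/\zeta).\tag{4}$$

Let $\ell(s',z')=\langle a,s'\rangle+\langle b,z'\rangle$ be positive at $(s,z)$. Then $\langle a,s/\zeta\rangle+|b|>0$. So $\ell(s',z')>0$ whenever $\langle a,s'-s/\zeta\rangle\ge0$ and $\langle b,z'\rangle\ge|b|$. The latter event is independent of $s'$ and has probability at least $\Pr(G\ge1)$. This proves (4).

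*Step 2: simplicial coordinates.* Intersect $\Omega_j^0$ with each orthant and triangulate the pieces. Each piece is defined by at most $2K$ inequalities. So, up to a null set, $\Omega_j^0$ is a union of $O_K(1)$ cones $V(0,\infty)^r$, where $V$ is invertible and its columns lie in one closed orthant.

Normalize the columns to have unit $\ell_1$ norm. Then $\|Vt\|_1=\|t\|_1$ for $t\ge0$, and $\Delta:=|\det V|\le1$. It suffices to treat one such cone.

*Step 3: bounding the depth.* Let $m'=\min\{r,m\}$. We claim that, for $t>0$ with $\|t\|_1\le1$,

$$\beta(Vt)\gtrsim_K\Delta\min_{I\subseteq[r],\,|I|=m'}\prod_{i\in I}t_i.\tag{5}$$

The parallelepiped $V\prod_i(0,2t_i)$ is symmetric about $Vt$. It lies in $\Omega_j^0\cap\mathbb B_\lambda$, where $\lambda=2\|t\|_1$. Every closed halfspace containing $Vt$ contains at least half of it, which has volume at least $\Delta\prod_it_i$. The Gaussian density is $\gtrsim_K1$ on $\mathbb B_3$, so (5) follows when $r\le m$.

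Otherwise $K\ge3$ and $r=K-1=m+1$. Lemma 3 then improves the volume bound by a factor $\gtrsim_K1/\lambda\gtrsim_K1/\max_it_i$. This cancels the largest factor in the product and proves (5).

*Step 4: integration.* Fix $z$. Consider $s=Vt$ with $k-1<\|t\|_1\le k$, for an integer $k\ge1$. Apply (4) and (5) with $\zeta=k(1+|z|)$. If $\alpha_{jy}(s,z)\le\epsilon$, then some $I$ of size $m'$ satisfies

$$\prod_{i\in I}(t_i/k)\le u/\Delta,\qquad\text{where }u=C_K(1+|z|)^m\epsilon$$

and $C_K$ depends only on $K$.

These $t$ lie in $[0,k]^r$ and have volume at most $2^rk^r\psi_m(u/\Delta)$. On this shell, the Gaussian density in the variable $t$ is at most $\Delta e^{-(k-1)^2/(2r)}$. Summing over $k$ and using (F1), the measure of such $s$ is

$$\lesssim_K\Delta\,\psi_m(u/\Delta)\le\psi_m(u).$$

Finally, average over $z$, using the concavity of $\psi_m$ and $\mathbb E(1+|z|)^m\lesssim_Kn^{m/2}$. ∎

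*Proof of Theorem 2.* Let $x\in\Omega_j\cap\mathcal U(D)$. For some $\theta\in\Theta(D)$ and some $y\ne j$, the functional $\ell=\langle\theta,(A_y-A_j)\,\cdot\,\rangle$ satisfies $\ell(x)\ge0$. Since $\Theta(D)$ is open and $(A_y-A_j)x\ne0$, we can arrange that $\ell(x)>0$.

Set $\xi_i=x^{(i)}$ if example $i$ has label $j$, set $\xi_i=-x^{(i)}$ if it has label $y$, and set $\xi_i=0$ otherwise. Consistency gives $\ell(\xi_i)\le0$ for all $i$. Hence $x\notin\operatorname{cone}(\xi_1,\dots,\xi_N)$.

For fixed $x$, $j$ and $y$, the symmetry of $\gamma_n$ shows that Lemma 2 applies with $\alpha=\alpha_{jy}(x)$. Sum over pairs of labels, and split according to the integer part of $N\alpha_{jy}(x)/(2n)$. Lemma 4 and (F1) give

$$\begin{aligned}\mathbb E\,\gamma_n(\mathcal U(D))&\le\sum_{j\ne y}\sum_{k\ge1}2^{2-k}\,\gamma_n\{x\in\Omega_j:\alpha_{jy}(x)\le2nk/N\}\\&\lesssim_K\sum_{k\ge1}k2^{-k}\,\psi_m(n^{1+m/2}/N).\end{aligned}$$

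Since $n\le Kd$, the theorem follows. ∎

### A.3 Proof of Theorem 3

We return to the notation of Section A.1.

**Part (i).** Fix $x=(s,z)\in\Omega_j$ with $|z|^2>q/2$. With $T$ as in Lemma 1, define

$$\ell(s',z')=\langle z,z'\rangle-\frac{|z|^2}{2m}T(s').$$

Then $\ell(x)>0$, and (2) gives

$$\gamma_n(\Omega_j\cap\{\ell>0\})\le\Gamma(s)\Big(\frac{2m}{|z|}\Big)^m\frac{\mathbb E|G|^m}{m!}\lesssim_K\Gamma(s)\,d^{-m/2}.$$

Suppose that $\Gamma(s)\le c_Kd^{m/2}/N$, with $c_K>0$ small enough that this mass is at most $1/(8N)$. Outside $\Omega_j$, the mass on which $\theta[j,\delta\ell]$ and $\theta^*$ disagree tends to zero with $\delta$. So for small $\delta$, the laws of their datasets are within total variation distance $1/4$. The two targets give $x$ the labels $K$ and $j$, respectively.

Under $\theta^*$, the learner certifies a label other than $j$ at $x$ with probability at most $1/4$. By comparison with the other target, it certifies $j$ with probability at most $1/2$. Thus $x\notin\mathcal X$ with probability at least $1/4$. Integrating over $x$ with (1) and (F4) proves (i), since $m/2=K/2-1$.

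**Part (ii).** If $q$ is below a universal constant, then $d\le 2q$ is bounded and the claim follows from (i). We may therefore assume that $q$ is large.

*The prior.* Put

$$T_1(s)=\sum_{k=2}^{K-1}(s_1-s_k),\qquad\tau=\min\{(c_1q/N)^{1/m},\,q^{-1/2}\},$$

where $c_1>0$ depends only on $K$ and is chosen below. Draw $\xi\sim\gamma_q$ and set $v=\xi/|\xi|$. Use the target $\theta[1,\delta\ell_v]$, where

$$\ell_v(s,z)=\tau\langle v,z\rangle-T_1(s).$$

*The information in the data.* Given $s$ with largest coordinate $j$, the label is either $j$ or $K$. If $j=1$, it is $K$ with probability $\Pr(G>T_1(s)/\tau)$. If $j\ne1$, the probability of label $K$ tends to zero with $\delta$.

The inputs are independent of $\xi$. So the mutual information $I(\xi;D)$ is at most $N$ times the conditional entropy of one label given $s$. By (2), applied with all reference gaps equal to $1$, the contribution of $\Omega_1$ to this entropy is at most

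$$\tau^m\int_0^\infty\mathsf h(\Pr(G>u))\,u^{m-1}du\lesssim_K\tau^m,$$

where $\mathsf h$ is the binary entropy. The other contributions tend to zero with $\delta$. For small $\delta$, we obtain $I(\xi;D)\lesssim_KN\tau^m\le c_1q$.

*A large confidence set would reveal too much.* Let

$$S=\{s:g^1(s)>0,\ T_1(s)\le\tau\sqrt q/4\}.$$

Its Gaussian measure is $\gtrsim_K(\tau\sqrt q)^m\gtrsim_K\min\{1,d^{K/2}/N\}$. Let $Z$ be the closure of the set of $z$ for which the learner certifies label $1$ at $(s,z)$ for some $s\in S$.

If the output is correct, then $\langle v,z\rangle\le\sqrt q/4$ on $Z$. If also $|\xi|\ge\sqrt q/2$, it follows that $\operatorname{dist}(\xi,Z)\ge\sqrt q/4$. Consider the event

$$\mathcal F=\{\gamma_q(Z)\ge1/4,\ \operatorname{dist}(\xi,Z)\ge\sqrt q/4\}.$$

If $\xi$ were independent of the output, (F3) would bound its probability by $4e^{-q/64}$. The data processing inequality for relative entropy therefore gives

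$$\Pr(\mathcal F)\le\frac{I(\xi;D)+\log2}{q/64-\log4}\le\frac18$$

for small $c_1$ and large $q$. For large $q$, we also have $\Pr(|\xi|<\sqrt q/2)\le1/8$.

Hence, with probability at least $1/2$, the output is correct and $\gamma_q(Z)<1/4$. On this event, take any $(s,z)$ with $s\in S$, $\langle v,z\rangle\le0$ and $z\notin Z$. Its true label is $1$, and it is not certified with that label, so it lies outside $\mathcal X$. These inputs have mass at least $\gamma_{K-1}(S)/4$. The average loss over the prior is thus at least $\gamma_{K-1}(S)/8$. ∎

### A.4 Proof of Theorem 4

**The instance.** The states $x_1,\dots,x_H$ are independent draws from $\gamma_{d-1}$, regardless of the actions. Take $\phi$ and $\theta^*$ from Definition 3. Let $\Lambda$ be the diagonal matrix that divides the last $q$ coordinates by $q$. Define

$$b(x)=\|s\|_1+\frac{\|z\|_1}q,\qquad\phi_t(x,y)=\frac12\Big(1,\frac{\Lambda\phi(x,y)}{b(x)}\Big),\qquad\omega_t=(1,\theta^*).$$

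Then $\|\phi_t\|_1\le1$ and $\|\omega_t\|_\infty\le1$, and the rewards lie in $[0,1]$. The first coordinate is shared by all actions, $b(x)>0$ for $x\ne0$, and $\Lambda$ is invertible. These features therefore induce the same classifiers as $\phi$. The expert $h_{\theta^*}$ maximizes the reward at every state.

The expert's feature vector is $\frac12(1,R(x),0)$, where $R(x)=\max_js_j/b(x)\in[-1,1]$. Let $\bar R=\mathbb ER$. By symmetry, $\mathbb E[s_1/b]=0$. Since $\Pr(\|z\|_1\le2q)\ge1/2$,

$$\bar R=\mathbb E\big[(\max\nolimits_js_j-s_1)/b\big]\gtrsim_K1.$$

Also $R<0$ with probability $2^{-(K-1)}$, so $\operatorname{Var}(R)\gtrsim_K1$.

**Underestimation causes a loss of reward.** The minimization defining $\widehat\pi$ separates over time. The first feature coordinate is the same for all policies, so we discard it. The remaining coordinates of $\widehat\mu_t$ have the form $(\widehat R_t/2,0)$.

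Mixing the expert with the policy that always plays action $1$ attains $(a/2,0)$ for every $a\in[0,\bar R]$. Suppose that $\widehat R_t\le\bar R$. Then the mean features of every minimizer are within $\ell_1$ distance $\max\{-\widehat R_t,0\}/2$ of the estimate. Since $\|\theta^*\|_\infty=1$, the minimizer loses reward at least $\frac12\min\{\bar R,\bar R-\widehat R_t\}$ at time $t$.

If $\widehat R_t>\bar R$, the loss is still nonnegative, because the expert is optimal. Moreover, $|\widehat R_t-\bar R|\le2$ and $\mathbb E\widehat R_t=\bar R$. It follows that

$$\mathbb E[J(\pi^*)-J(\widehat\pi)]\ge\frac{\bar R}4\sum_t\mathbb E(\bar R-\widehat R_t)_+=\frac{\bar R}8\sum_t\mathbb E|\widehat R_t-\bar R|.\tag{6}$$

**The estimation error.** Let $M=N/2$. Condition on $D_0$ and on any randomness of the subroutine. Then $\Sigma=M(\widehat R_t-\bar R)$ is a centered sum of $M$ independent copies of $Y=R(x_t)\mathbf 1_{\mathcal E^c}$.

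Write $\sigma^2=\operatorname{Var}(Y)$. We have $\mathbb E\Sigma^2=M\sigma^2$ and $\mathbb E\Sigma^4\le4M\sigma^2+3M^2\sigma^4$. Hölder's inequality, in the form $(\mathbb E\Sigma^2)^3\le(\mathbb E|\Sigma|)^2\,\mathbb E\Sigma^4$, gives

$$\mathbb E|\Sigma|\ge\frac1{\sqrt7}\min\{M\sigma^2,\sqrt{M\sigma^2}\}.\tag{7}$$

Let $\mathcal U_{t'}$ be the uncertain set of the time-$t'$ examples in $D_0$. Let $p$ be the conditional probability that $x_{t'}\in\mathcal U_{t'}\cap\mathcal B(u_M)$ for some $t'\ne t$. This event implies $\mathcal E^c$ almost surely, and it is independent of $x_t$. The law of total variance gives

$$\sigma^2\ge p\operatorname{Var}(R)\gtrsim_Kp.$$

Put $b_0=\gamma_n(\mathcal B(u_M))$ and $p_0=\min\{1,Hb_0\}$. A union bound gives $p\le p_0$. The data at different times are independent, so (3) and $H\ge2$ give

$$\mathbb Ep\ge1-(1-b_0/24)^{H-1}\gtrsim p_0.$$

By (1) and (F1), $b_0\gtrsim_K\psi_m(d^{K/2}/N)\ge1/N$, and hence $Mp_0\gtrsim_K1$. The right side of (7) is therefore $\gtrsim_K(p/p_0)\sqrt{Mp_0}$. Removing the conditioning and dividing by $M$ yields

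$$\mathbb E|\widehat R_t-\bar R|\gtrsim_K\sqrt{p_0/N}\gtrsim_K\sqrt{\min\{1,H\psi_m(d^{K/2}/N)\}/N}.$$

Substituting this into (6) proves the theorem. ∎
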